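# A Short Convergence Proof for LORENZA via Bounded Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem for LORENZA, the low-rank sharpness-aware optimizer of Refael, Arbel, Lindenbaum and Tirer. A bounded smooth loss has bounded gradients. Hence a projected gradient that exceeds the restart threshold is a definite fraction of the full gradient, and one telescoping sum gives the averaged bound. The proof uses no reversibility, gradient recursion or monotonicity. It allows any decaying perturbation radius and any positive thresholds. The constant depends on the smallest threshold used, and an example shows that this dependence cannot be removed. For small step sizes, an $\varepsilon$-critical point is reached for every threshold sequence.

## 1 Introduction

Optimizer states account for much of the memory needed to train a large language model. GaLore (Zhao et al., 2024) shrinks them by projecting each gradient onto a low-rank subspace that is recomputed only occasionally. LORENZA (Refael et al., 2025b) combines this projection with Sharpness-Aware Minimization (SAM), using function values alone to choose the perturbation.

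Its main guarantee, Theorem 3.3 of that paper, concerns a bounded smooth loss, reversible layers, plain gradient steps and a decaying perturbation radius. The $\ell$-th subspace update occurs at the time $\mathsf T_\ell$ when the projected gradient falls to a threshold $\varsigma_\ell$. The theorem makes two assertions for each $\varepsilon>0$:

- There are $\mathsf C$ and $N$ such that $\mathsf T_N>\mathsf C/\varepsilon^2$ forces the mean squared SAM gradient up to time $\mathsf T_N$ to be at most $\varepsilon$.
- Some iterate is $\varepsilon$-critical in every layer.

The difficulty is that the gradient can leave the subspace between updates. The original argument tracks the gradient through a linear recursion and deduces that its norm decreases. Is it necessary to track the gradient at all?

We show that it is not. At an update, the projection captures a fixed fraction of the gradient by construction. Between updates it does so too, because the projected gradient is above the threshold and the full gradient is bounded. Table 1 compares the two arguments.

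*Table 1. Ingredients and scope of the proofs.*

| | Original | This paper |
|---|---|---|
| Reversible layers | used | not used |
| Gradient recursion from GaLore | used | not used |
| Eigenvalue argument for monotonicity | used | not used |
| Projection included in the descent step | no | yes |
| Subspace selection | exact SVD | exact SVD or randomized |

The original statement does not say what $\mathsf C$ may depend on. We prove both assertions for all positive thresholds, with $\mathsf C$ depending on $\min_{\ell\le N}\varsigma_\ell$. For the fixed threshold in the LORENZA pseudocode, $\mathsf C$ is independent of $N$ and the averages tend to zero. The stronger reading, that the averages become small for *every* threshold sequence, is false (Section 4).

## 2 Related work

**Sharpness-Aware Minimization.** SAM (Foret et al., 2021) evaluates the gradient at a perturbed point. Si and Yun (2023) bound its mean squared gradient by $O(1/T)+\beta^2\rho^2$, and Khanh et al. (2024) analyze it as an inexact gradient method. Our descent inequality is the standard one from this literature with a projection inserted. Lemma 1 of Adly and Le (2026) states the unprojected version for arbitrary perturbations.

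**Low-rank gradient optimization.** The closest work is the LORENZA proof itself. We refer throughout to its arXiv version and have not seen the text of the 2026 journal version. Threshold-driven updates appear earlier in AdaRankGrad (Refael et al., 2025a), which builds on Cosson et al. (2022). He et al. (2025) prove that noise-free GaLore with periodic updates converges without structural assumptions, using the same rank fraction $\kappa$ as we do. They also show that gradient noise can prevent convergence. Their theorem prescribes the update period, so it does not cover the threshold rule.

**Classical descent arguments.** Comparing a partial gradient with the full one is the usual route to rates for greedy block methods (Nutini et al., 2017). The inequality $\|\nabla f\|^2\le2\beta(f-\inf f)$ is textbook material (Nesterov, 2018). Our contribution is to combine it with the restart test, so that the comparison also holds for an outdated subspace. For vanishing thresholds we use the classical idea that each large swing of the gradient costs a fixed amount of loss (see Bertsekas and Tsitsiklis, 2000).

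## 3 Method

### 3.1 The iteration

Let $\boldsymbol\theta=(\mathbf W^1,\dots,\mathbf W^L)$, where $\mathbf W^j\in\mathbb R^{m_j\times n_j}$ and $r\le m_j\le n_j$. We write $\|\cdot\|$ for the Euclidean norm over all layers, which dominates the Frobenius norm of each layer. The loss $f$ is *$\beta$-smooth* if $\nabla f$ is $\beta$-Lipschitz.

As in the original proof, gradients are those of a single loss $f$, and subspaces come from the exact truncated SVD. Section 3.3 relaxes each convention.

**Definition 3.1 (LORENZA with plain gradient steps).** Fix a step size $\eta$, radii $\rho_t\ge0$ and thresholds $\varsigma_1,\varsigma_2,\ldots>0$. Put $\mathbf G_t=\nabla f(\boldsymbol\theta_t)$. The SAM gradient $\mathbf S_t$ and the step are

$$
\mathbf S_t=\nabla f(\boldsymbol\theta_t+\mathbf e_t),\qquad \|\mathbf e_t\|\le\rho_t,\qquad
\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\eta\,\mathbf P_t\mathbf S_t .
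$$

For $\mathsf T_{\ell-1}\le t<\mathsf T_\ell$, the map $\mathbf P_t$ is the orthogonal projection $\mathbf X^j\mapsto\mathbf Q^j(\mathbf Q^j)^\top\mathbf X^j$, where $\mathbf Q^j$ holds $r$ leading left singular vectors of $\mathbf G^j_{\mathsf T_{\ell-1}}$.

Here $\mathsf T_0=0$, and $\mathsf T_\ell$ is the first time after $\mathsf T_{\ell-1}$ at which the SAM gradient, projected onto the existing subspace, has norm at most $\varsigma_\ell$. At that time the subspace is updated and the step is computed with the new one.

The direction of $\mathbf e_t$ is arbitrary, so the zeroth-order perturbation is covered for every smoothing parameter and number of queries. If each layer is perturbed by $\rho_t$ separately, replace $\rho_t$ by $\sqrt L\rho_t$.

Let $\kappa=\min_j r/m_j$. The largest $r$ of $m_j$ squared singular values make up at least a fraction $r/m_j$ of their sum. Together with the restart rule, this gives

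$$
\|\mathbf P_t\mathbf G_t\|^2\ge\kappa\|\mathbf G_t\|^2\qquad\text{at update times},\tag{1}
$$

$$
\|\mathbf P_t\mathbf S_t\|>\varsigma_\ell\qquad\text{for }\mathsf T_{\ell-1}<t<\mathsf T_\ell.\tag{2}
$$

### 3.2 Convergence

**Theorem 3.2 (Convergence of LORENZA).** *Let $f$ be $\beta$-smooth with $|f|\le M$, where $\beta,M>0$, and let $\rho_t\to0$. For $N\ge1$ put*

$$
s_N=\min_{\ell\le N}\varsigma_\ell,\qquad K_N=\max\Big\{\frac2\kappa,\ \frac{8\beta M}{s_N^2}\Big\}.
$$

*(a) If $0<\eta\le1/\beta$, then every $\mathsf T_N$ is finite, and for $1\le T\le\mathsf T_N$,*

$$
\frac1T\sum_{t<T}\max\{\|\mathbf G_t\|^2,\|\mathbf S_t\|^2\}
\le K_N\Big(\frac{4M}{\eta T}+\frac{2\beta^2}{T}\sum_{t<T}\rho_t^2\Big).\tag{3}
$$

*Hence, for every $\varepsilon>0$ and every $N$, there is $\mathsf C$ such that the left side is at most $\varepsilon$ whenever $\mathsf C/\varepsilon^2<T\le\mathsf T_N$. This holds both for fixed $\eta$ and for $\eta=1/(\beta\sqrt T)$. If $\inf_\ell\varsigma_\ell>0$, one $\mathsf C$ serves for all $N$.*

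*(b) For every $\varepsilon>0$ and all sufficiently small $\eta$, some iterate satisfies $\|\mathbf G_t\|^2\le\varepsilon$. For $\eta=1/(\beta\sqrt T)$ with $T$ large, this happens before time $T$. If $\inf_\ell\varsigma_\ell>0$, every $\eta\le1/\beta$ is small enough.*

Part (a) with $T=\mathsf T_N$ is the first assertion of the original theorem, including the step size chosen in its proof. Part (b) is the second. The proof is in Appendix A.1.

Inequality (3) also handles slowly vanishing thresholds. Since $\mathsf T_N\ge N$, for fixed $\eta$ the averages up to $\mathsf T_N$ tend to zero if $\sum_t\rho_t^2<\infty$ and $Ns_N^2\to\infty$. For rapidly vanishing thresholds, the condition $\mathsf T_N>\mathsf C/\varepsilon^2$ may never be met, which is why (b) needs its own short argument.

If $\|\mathbf G_t\|$ is nonincreasing, as the original proof asserts, then (b) with $\varepsilon/2$ makes all sufficiently long averages at most $\varepsilon$, whatever the thresholds. So that case is recovered as well.

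### 3.3 Randomized subspaces and mini-batches

In practice LORENZA uses the randomized range finder of Halko et al. (2011). It draws a fresh Gaussian matrix $\boldsymbol\Omega\in\mathbb R^{n_j\times r}$ and takes $\mathbf Q^j$ from a QR factorization of $\mathbf G_t^j\boldsymbol\Omega$. It also uses mini-batches. The same proof accommodates either change.

**Proposition 3.3.** *Keep the hypotheses of Theorem 3.2.*

*(a) Use the randomized range finder and set $\kappa=\min_j r/n_j$. For every $T\ge1$, inequality (3) holds in expectation, with its left sum restricted to $t<\min\{T,\mathsf T_N\}$. For all sufficiently small $\eta$, we have $\mathbb E\inf_t\|\mathbf G_t\|^2\le\varepsilon$.*

*(b) Use the exact SVD, but compute the subspace, test and step at time $t$ from a $\beta$-smooth batch loss $f_t$ with $|f_t|\le M$. Put $\nu_t=\|\nabla f_t(\boldsymbol\theta_t)-\mathbf G_t\|$. Then (3) holds with $\beta\rho_t$ replaced by $\beta\rho_t+2\nu_t$.*

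The proof is in Appendix A.2. Some noise term is unavoidable in (b). If $f_t(w)$ is drawn independently and uniformly from $\{\sin w,\cos w\}$, the batch gradient has mean square $1/2$ at every point, so $\mathbb E\|\mathbf S_t\|^2\to1/2$.

## 4 An example

The constant in Theorem 3.2(a) cannot be made independent of the thresholds, even for a reversible network (Appendix B).

**Proposition 4.1.** *There is a bounded, smooth, nonconvex loss on one linear layer $\mathbf W\in\mathbb R^{2\times2}$ with the following property. Take $\mathbf W_0=0$, $r=1$ and $\varsigma_\ell=e^{-\ell}$. Let $0<\eta\le1/20$ and $\rho_t\le1/20$, and let each perturbation lie in the current subspace, as it does in LORENZA. Then*

$$
\frac1{\mathsf T_N}\sum_{t<\mathsf T_N}\|\mathbf S_t\|^2\ge\frac1{20}\qquad\text{for every }N\ge1.
$$

The proof is in Appendix A.3. The gradient outside the subspace vanishes at each update and is large for a fixed share of the time between updates. In particular, reversibility alone does not make the gradient norm monotone.

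The original proof also requires $\varsigma_\ell<\sqrt{1-\alpha}\,\|\mathbf G_{\mathsf T_{\ell-1}}\|$, where $\alpha$ bounds the fraction of the squared gradient norm missed at an update. The example meets this condition with $\alpha=3/4$.

## 5 Discussion

For a bounded loss, the restart test itself certifies that an old subspace is still useful. The analysis then reduces to that of inexact gradient descent.

Like the original theorem, our result concerns stationarity under plain gradient steps. It does not cover Adam updates or establish flatness. Nor does it show that updates are rare: with a fixed threshold, nearly every step triggers one in the long run.

## References

- S. Adly and B. K. Le (2026). Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692.
- D. P. Bertsekas and J. N. Tsitsiklis (2000). Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization* 10(3).
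- R. Cosson, A. Jadbabaie, A. Makur, A. Reisizadeh and D. Shah (2022). Gradient descent for low-rank functions. arXiv:2206.08257.
- P. Foret, A. Kleiner, H. Mobahi and B. Neyshabur (2021). Sharpness-aware minimization for efficiently improving generalization. *ICLR*.
- N. Halko, P.-G. Martinsson and J. A. Tropp (2011). Finding structure with randomness. *SIAM Review* 53(2).
- Y. He, P. Li, Y. Hu, C. Chen and K. Yuan (2025). Subspace optimization for large language models with convergence guarantees. *ICML*. arXiv:2410.11289.
- P. D. Khanh, H.-C. Luong, B. S. Mordukhovich and D. B. Tran (2024). Fundamental convergence analysis of sharpness-aware minimization. *NeurIPS*. arXiv:2401.08060.
- Y. Nesterov (2018). *Lectures on Convex Optimization*, 2nd ed. Springer.
- J. Nutini, I. Laradji and M. Schmidt (2017). Let's make block coordinate descent converge faster. arXiv:1712.08859.
- Y. Refael, J. Svirsky, B. Shustin, W. Huleihel and O. Lindenbaum (2025a). AdaRankGrad: Adaptive gradient-rank and moments for memory-efficient LLMs training and fine-tuning. *ICLR*. arXiv:2410.17881.
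- Y. Refael, I. Arbel, O. Lindenbaum and T. Tirer (2025b). LORENZA: Enhancing generalization in low-rank gradient LLM training via efficient zeroth-order adaptive SAM. arXiv:2502.19571. Journal version: *TMLR*, 2026.
- D. Si and C. Yun (2023). Practical sharpness-aware minimization cannot converge all the way to optima. *NeurIPS*. arXiv:2306.09850.
- J. Zhao, Z. Zhang, B. Chen, Z. Wang, A. Anandkumar and Y. Tian (2024). GaLore: Memory-efficient LLM training by gradient low-rank projection. *ICML*.

## A Proofs

We use the standard consequence of $\beta$-smoothness,

$$
f(\mathbf x+\mathbf h)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf h\rangle+\tfrac\beta2\|\mathbf h\|^2.\tag{4}
$$

### A.1 Proof of Theorem 3.2

**Part (a).** Put $D_t=\|\mathbf P_t\mathbf G_t\|^2+\beta^2\rho_t^2$. Since $\|\mathbf S_t-\mathbf G_t\|\le\beta\rho_t$, we have $\|\mathbf P_t\mathbf S_t\|^2\le2D_t$. By (4) and $\beta\eta\le1$,

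$$
\begin{aligned}
f(\boldsymbol\theta_{t+1})-f(\boldsymbol\theta_t)
&\le-\eta\langle\mathbf P_t\mathbf G_t,\mathbf P_t\mathbf S_t\rangle+\tfrac\eta2\|\mathbf P_t\mathbf S_t\|^2\\
&=\tfrac\eta2\|\mathbf P_t(\mathbf S_t-\mathbf G_t)\|^2-\tfrac\eta2\|\mathbf P_t\mathbf G_t\|^2
\ \le\ \eta\beta^2\rho_t^2-\tfrac\eta2D_t .
\end{aligned}
$$

Summing and using $|f|\le M$ gives

$$
\sum_{t<T}D_t\le\frac{4M}\eta+2\beta^2\sum_{t<T}\rho_t^2.\tag{5}
$$

Taking $\mathbf h=-\nabla f(\mathbf x)/\beta$ in (4) shows that $\|\nabla f\|^2\le4\beta M$ everywhere. Now let $t<\mathsf T_N$.

- If $t$ is an update time, then by (1) both $\|\mathbf G_t\|^2$ and $\|\mathbf S_t\|^2$ are at most $2\|\mathbf G_t\|^2+2\beta^2\rho_t^2\le(2/\kappa)D_t$.
- Otherwise (2) gives $2D_t\ge s_N^2$, so both are at most $4\beta M\le(8\beta M/s_N^2)D_t$.

In either case both are at most $K_ND_t$, and (5) proves (3).

At most $N$ times before $\mathsf T_N$ are update times, so the second case also gives

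$$
(T-N)\,s_N^2\le2\sum_{t<T}D_t\qquad\text{for }T\le\mathsf T_N.\tag{6}
$$

The right side is $o(T)$ by (5), so $\mathsf T_N$ is finite.

To obtain $\mathsf C$, use $\rho_t\to0$ to choose $T_*$ such that $2\beta^2K_NT^{-1}\sum_{t<T}\rho_t^2\le\varepsilon/2$ for $T>T_*$. For $\eta=1/(\beta\sqrt T)$, take $\mathsf C=\max\{(8\beta MK_N)^2,\varepsilon^2T_*\}$. For fixed $\eta$, take $\mathsf C=\max\{8MK_N\varepsilon/\eta,\varepsilon^2T_*\}$. If $\inf_\ell\varsigma_\ell>0$, use $\sup_NK_N<\infty$ in place of $K_N$.

**Part (b).** If $\inf_\ell\varsigma_\ell>0$, this follows from (a) because $\mathsf T_N\ge N$. Otherwise, infinitely many $\ell$ satisfy

$$
\Big(\varsigma_\ell+\beta\sup_{t\ge\ell}\rho_t\Big)^2\le\frac{\kappa\varepsilon}2.
$$

Fix a set $J$ of $k\ge30\beta M/(\kappa\varepsilon)$ such indices. Put $N=\max J$ and $H=N+\lceil11M/(\eta s_N^2)\rceil$.

As $\eta\to0$, we have $H\to\infty$ while $\eta H$ stays bounded, so $\eta\sum_{t<H}\rho_t^2\to0$. For small $\eta$, (5) therefore gives $\eta\sum_{t<H}D_t\le5M$. Then the inequality in (6) fails at $T=H$, so $\mathsf T_N<H$.

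Let $\ell\in J$ and $\mathbf P=\mathbf P_{\mathsf T_{\ell-1}}$. The test at time $\mathsf T_\ell\ge\ell$ gives $\|\mathbf P\mathbf G_{\mathsf T_\ell}\|^2\le(\varsigma_\ell+\beta\rho_{\mathsf T_\ell})^2\le\kappa\varepsilon/2$. For $\mathsf T_{\ell-1}\le t<\mathsf T_\ell$,

$$
\|\mathbf P\mathbf G_t\|^2-\|\mathbf P\mathbf G_{t+1}\|^2
\le2\|\mathbf P\mathbf G_t\|\,\|\mathbf G_t-\mathbf G_{t+1}\|
\le2\beta\eta\|\mathbf P\mathbf G_t\|\,\|\mathbf P\mathbf S_t\|
\le3\beta\eta D_t .
$$

Summing over these $t$ and averaging over $\ell\in J$ yields

$$
\frac1k\sum_{\ell\in J}\|\mathbf P_{\mathsf T_{\ell-1}}\mathbf G_{\mathsf T_{\ell-1}}\|^2
\le\frac{\kappa\varepsilon}2+\frac{15\beta M}k\le\kappa\varepsilon.\tag{7}
$$

By (1), some $\ell\in J$ has $\|\mathbf G_{\mathsf T_{\ell-1}}\|^2\le\varepsilon$. For $\eta=1/(\beta\sqrt T)$ we have $H=O(\sqrt T)$, so this iterate precedes $T$ when $T$ is large. ∎

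### A.2 Proof of Proposition 3.3

**(a)** Fix a layer with gradient $\mathbf G\in\mathbb R^{m\times n}$, and let $\boldsymbol\Pi$ be the orthogonal projection onto the range of $\boldsymbol\Omega$. Rotational invariance gives $\mathbb E\boldsymbol\Pi=(r/n)\mathbf I$. The columns of $\mathbf G\boldsymbol\Pi$ lie in the range of $\mathbf Q$, so

$$
\mathbb E\|\mathbf Q\mathbf Q^\top\mathbf G\|^2\ge\mathbb E\|\mathbf Q\mathbf Q^\top\mathbf G\boldsymbol\Pi\|^2=\mathbb E\|\mathbf G\boldsymbol\Pi\|^2=\frac rn\|\mathbf G\|^2.
$$

Thus (1) holds in conditional expectation, given everything before the sketch is drawn. Whether $t$ is an update time, and whether $t<\mathsf T_N$, are both decided before that draw. Inequalities (5)–(7) do not use (1), so they hold on every run. Taking expectations in the two places where (1) was used proves both claims.

**(b)** Put $\delta_t=\beta\rho_t+2\nu_t$ and $D_t=\|\mathbf P_t\mathbf G_t\|^2+\delta_t^2$. We have $\|\mathbf S_t-\mathbf G_t\|\le\delta_t$ and $\|\nabla f_t\|^2\le4\beta M$, so only the update-time case needs checking. There,

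$$
\|\nabla f_t(\boldsymbol\theta_t)\|\le\kappa^{-1/2}\|\mathbf P_t\nabla f_t(\boldsymbol\theta_t)\|\le\kappa^{-1/2}\big(\|\mathbf P_t\mathbf G_t\|+\nu_t\big).
$$

Both $\mathbf G_t$ and $\mathbf S_t$ lie within $\nu_t+\beta\rho_t$ of $\nabla f_t(\boldsymbol\theta_t)$. Their squared norms are therefore at most $\kappa^{-1}(\|\mathbf P_t\mathbf G_t\|+\delta_t)^2\le(2/\kappa)D_t$. ∎

### A.3 Proof of Proposition 4.1

Feed the layer the single input $(1,0)^\top$, so that its output is the first column $(u,v)^\top$ of $\mathbf W$. Let

$$
f(\mathbf W)=h(u)+a(u)\sin v.
$$

Here $h$ is infinitely differentiable, equals $e^{-u}$ for $u\ge-1$, and is constant for $u\le-2$. The function $a$ is infinitely differentiable and $1$-periodic, with $a=0$ on $[-\frac14,\frac14]$ and $a=1$ on $[\frac13,\frac23]$. Then $f$ has a bounded Hessian. It is bounded and nonconstant, hence nonconvex.

For $v=0$ and $u\ge-1$, the gradient has first column $(-e^{-u},a(u))^\top$ and second column zero. An update made with $u$ within $1/4$ of an integer therefore selects the projection onto the first row. While this projection is in use, neither the perturbation nor the step changes $v=0$, and

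$$
u_{t+1}=u_t+\eta e^{-u_t'},\qquad|u_t'-u_t|\le0.05,
$$

where $u_t'$ is the perturbed coordinate. Each step increases $u$ by less than $0.06$.

The $\ell$-th test reads $u'\ge\ell$. It fails when $u_t<\ell-0.05$ and succeeds when $u_t\ge\ell+0.05$. By induction,

$$
\ell-0.05\le u_{\mathsf T_\ell}\le\ell+0.11,
$$

and every update selects the same projection. This also gives $\varsigma_\ell\le e^{-0.89}\|\mathbf G_{\mathsf T_{\ell-1}}\|<\frac12\|\mathbf G_{\mathsf T_{\ell-1}}\|$, as claimed in Section 4.

Since $e^{u_{t+1}}-e^{u_t}\ge e^{u_t}(u_{t+1}-u_t)\ge\eta e^{-0.05}$, we have $\mathsf T_N\le e^{N+0.16}/\eta$.

Before time $\mathsf T_N$, the iterates cross $I=[N-0.6,N-0.4]$. They enter below $N-0.54$, and each step from a point of $I$ has length at most $\eta e^{0.65-N}$. So at least $0.14\,e^{N-0.65}/\eta$ iterates lie in $I$. At each of them $a(u_t')=1$, and hence $\|\mathbf S_t\|\ge1$. The average is therefore at least $0.14\,e^{-0.81}>1/20$. ∎

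## B Additional definitions

**Definition B.1 (Reversibility, as used by Refael et al., 2025b).** A network is *reversible* if its forward map has the form $\mathbf y=\mathbf A(\mathbf x;\boldsymbol\theta)\mathbf x$ and backpropagation multiplies the output gradient by $\mathbf A(\mathbf x;\boldsymbol\theta)^\top$.

The linear layer of Proposition 4.1 is reversible with $\mathbf A=\mathbf W$.
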